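# A Short Proof of Membership Consistency in Multi-relational Network Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

The group tensor network autoregression (GTNAR) model of Ren, Zhu, Xu and Ma describes time series indexed by several networks, each with its own latent groups. Its main theorem says that, with probability tending to one, least squares never places nodes from different true groups together, even when too many groups are fitted. We give a short proof based on one concentration lemma and one exchange of labels. The same argument yields parameter consistency, selection of the group numbers and asymptotic normality. It also improves the error rate and the required squared separation from $(\log N)^2/T$ to $(\log N)/T$, where $N$ is the number of series and $T$ is their length. Two assumptions are taken in the form that the original proofs need, and examples show that their printed wording is insufficient.

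**Keywords:** latent groups, network autoregression, over-specification, convex concentration.

## 1 Introduction

Time series observed on networks often differ from node to node, and latent groups are an economical way to describe these differences. For panel data, Bonhomme and Manresa (2015) studied the joint least squares estimation of coefficients and memberships. Liu et al. (2020) showed that fitting too many groups may split the true groups but does not mix them. Zhu et al. (2017) introduced the network autoregression model, and Zhu et al. (2023) studied it with latent groups on a single network.

Ren et al. (2026), henceforth RZXM, treat several networks at once. In their model the coefficient of a series on its own lag depends on the memberships in all networks, so the clustering problems are coupled. Their central result is the strong consistency of the estimated memberships under possible over-specification. Its proof uses uniform concentration of the loss, two peeling arguments, and a matching of fitted to true groups within a Hausdorff-type neighborhood. Their Section 4 as a whole rests on seventeen auxiliary lemmas.

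This note makes three contributions. First, it reduces the probabilistic work to a single lemma: the sample second moments of every series are close to their means. Second, it proves membership consistency by comparing the fit with one in which a node copies the label of another member of its true group. This comparison holds the labels in all other networks fixed, so the coupling causes no difficulty. Third, it obtains the remaining results of RZXM's Section 4 from the same bounds, with a logarithmic factor removed from the rates.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 concludes. Appendices A and B contain the complete proofs. Appendix C gives two examples concerning the assumptions and is not used in the proofs.

## 2 Group Tensor-valued Network Autoregression

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or the largest absolute row sum of a matrix. Positive constants $c,C$ may change between occurrences.

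There are $q$ networks, and the $l$th has $N_l\ge2$ nodes. A *cell* is a tuple $i=(i_1,\dots,i_q)\in\prod_l[N_l]$. Put
$$
N=\prod_lN_l,\qquad r=\frac{\log N}{T}.
$$
For two arrays of vectors $U=(U_i)$ and $U'=(U_i')$ with the same index set, let $d(U,U')$ be the average of $\|U_i-U_i'\|^2$. Once a network $l$ is fixed, the *slice* $U_{[j]}$ is the subarray with $i_l=j$, indexed by the remaining coordinates.

### 2.2 General Model

Let $W^{(l)}=(w^{(l)}_{jk})$ be the row-normalized adjacency matrix of network $l$. Node $j$ of this network has a label $g_j^{(l)}\in[G_l]$ and covariates $x_{jt}^{(l)}\in\mathbb R^{p_l}$. Define the network lags and the regressor vector by
$$
\bar Y^{(l)}_{it}=\sum_kw^{(l)}_{i_lk}Y_{i_1\cdots i_{l-1}k\,i_{l+1}\cdots i_q,t},
$$
$$
X_{it}=\big(\bar Y^{(1)}_{i,t-1},x^{(1)\top}_{i_1t},\dots,\bar Y^{(q)}_{i,t-1},x^{(q)\top}_{i_qt},Y_{i,t-1}\big)^\top\in\mathbb R^m,
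$$
where $m=\sum_l(p_l+1)+1$.

Group $g$ of network $l$ has network and covariate effects $\theta_g^{(l)}=(\lambda_g^{(l)},\zeta_g^{(l)\top})^\top$. Each tuple of groups has a self-momentum coefficient $\alpha_{g_1\cdots g_q}$. Collect all these parameters in $\xi$. Together with the labels, they determine an array $\Theta$ with entries
$$
\Theta_i=\big(\theta^{(1)\top}_{g_1},\dots,\theta^{(q)\top}_{g_q},\alpha_{g_1\cdots g_q}\big)^\top,\qquad g_l=g^{(l)}_{i_l}. \tag{1}
$$
True values carry a superscript $0$, and the true group numbers are $G_0=(G_{1,0},\dots,G_{q,0})$. The GTNAR model is
$$
Y_{it}=X_{it}^\top\Theta_i^0+\varepsilon_{it},\qquad t\in[T]. \tag{2}
$$
Stacking the cells gives $y_t=By_{t-1}+h_t$. Here the $N\times N$ matrix $B$ contains the network and momentum effects, and $h_t$ contains the covariate effects and the noise.

### 2.3 Comparisons with Existing Literature

The progression from average error to node-wise error to memberships is that of RZXM, who also compare a node's fitted label with a well-matched alternative. The simplification here is to bound each sample loss above and below by a quadratic, simultaneously for all parameter values. Everything after that is deterministic.

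Lyzinski et al. (2014) likewise derive exact clustering from a uniform error bound and the optimality of least squares, for one index and the correct number of clusters. The connection between grouped regression and weighted $k$-means is known; see, for example, Akgun and Okui (2025).

The concentration lemma uses standard devices. Basu and Michailidis (2015) control cross moments of stable processes by polarization. Andreou et al. (2027, Proposition 2.4) write each series of a Gaussian single-network model as a bounded linear image of the noise. Adamczak (2015) applies convex concentration to Euclidean norms as one step in proving the Hanson–Wright inequality that RZXM invoke. Only that step is needed here.

## 3 Model Estimation

Given $G=(G_1,\dots,G_q)$, let $(\hat\xi,\hat g)$ be any minimizer of
$$
Q(\Theta)=\sum_iQ_i(\Theta_i),\qquad Q_i(\Theta_i)=\sum_{t=1}^T(Y_{it}-X_{it}^\top\Theta_i)^2,
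$$
over arrays of the form (1). Labels may be left unused. The fitted array is $\hat\Theta=\hat\Theta(G)$, and $d(\hat\Theta,\Theta^0)$ is the pseudo distance of RZXM. We write $G\ge G_0$ if $G_l\ge G_{l,0}$ for every $l$.

To select the group numbers, let $\hat G$ minimize
$$
\mathrm{QIC}(G)=\log Q(\hat\Theta(G))+\kappa\sum_lG_l
$$
over any set of candidates containing $G_0$.

## 4 Theoretical Properties

### 4.1 Estimation Consistency

Limits are taken as $T\to\infty$ with $r\to0$; see Remark 2. The networks and parameters may vary with $T$, while $q$ and the $p_l$ are fixed.

**Definition 1 (Convex Concentration).** A random vector $u$ is *$K$-convex concentrated* if, for every convex $1$-Lipschitz function $f$, the variable $f(u)$ is integrable and
$$
P(|f(u)-Ef(u)|\ge s)\le2e^{-s^2/K^2},\qquad s>0.
$$

**Assumption 1 (Parameter Space).** The entries of $\xi^0$ are bounded in absolute value by a constant $R$. The minimization runs over entries of absolute value at most $R'$, for a fixed $R'\in[R,\infty]$.

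**Assumption 2 (Convexity).** The eigenvalues of all matrices $\Sigma_i=T^{-1}\sum_tE(X_{it}X_{it}^\top)$ are at least a constant $\tau_{\min}>0$.

**Assumption 3 (Noise).** The $\varepsilon_{it}$ are i.i.d., centered and sub-Gaussian, with fixed scale and fixed variance $\sigma^2>0$. The noise at time $t$ is independent of the responses before time $t$ and the covariates up to time $t$.

**Assumption 4 (Covariates).** Let $x$ collect all covariates and $\varepsilon$ all noise variables. Then $Ex=0$, and for a constant $K$ one of the following holds:

- (a) $(x,\varepsilon)$ is $K$-convex concentrated;
- (b) $x$ is $K$-convex concentrated and independent of $\varepsilon$.

**Assumption 5 (Stability).** $y_0=0$ and $\sum_{k\ge0}\|B^k\|_\infty\le C$.

**Assumption 6 (Group Difference).** For any two true groups $g\ne g'$ of any network $l$,
$$
\|\theta^{(l)0}_g-\theta^{(l)0}_{g'}\|^2+\max_h|\alpha^0_{g,h}-\alpha^0_{g',h}|^2\ge c_{\rm gap},\qquad c_{\rm gap}\gg r.
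$$
Here $h$ runs over tuples of true groups in the other networks.

**Assumption 7 (Group Proportion).** The true labels are nonrandom. Each true group of network $l$ has at least $c_\pi N_l$ nodes, for a constant $c_\pi>0$.

**Remark 1.** These correspond to Assumptions 1–7 of RZXM, whose Assumption 6 is the stronger requirement $c_{\rm gap}\gg r\log N$. Three differences in wording need explanation.

(i) Since $y_0=0$, the matrix $E(X_{it}X_{it}^\top)$ depends on $t$ and is singular at $t=1$. RZXM suppress this dependence. We bound only the time average.

(ii) RZXM state convex concentration for each network and each fixed linear combination of its covariates. They then assert that it holds jointly with the noise, and their proofs apply it to several combinations at once. Assumption 4(a) states the joint property explicitly. Example 1 shows that the main theorem is false under the printed wording. Alternative (b) is included because i.i.d. sub-Gaussian noise need not be convex concentrated with a dimension-free constant (Adamczak, 2015).

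(iii) RZXM print the stability condition as $|\sum_l\lambda^{(l)0}+\alpha^0|\le\kappa_{\max}<1$. Their proofs use the bound $\|B^k\|_\infty\le\kappa_{\max}^k$, which follows when the absolute values are placed on the individual terms. That bound implies Assumption 5. The printed condition admits explosive series, and Example 2 shows that it cannot replace Assumption 5.

**Theorem 1.** *Under Assumptions 1–5, if $G\ge G_0$, then $d(\hat\Theta,\Theta^0)=O_p(r)$.*

**Theorem 2.** *Under Assumptions 1–7, if $r\ll\kappa\ll c_{\rm gap}$, then $P(\hat G=G_0)\to1$.*

RZXM obtain the rate $r\log N$ in Theorem 1. In Theorem 2 they require $r\log N\ll\kappa\ll c_{\rm gap}/\prod_lG_l$.

### 4.2 Membership Estimation Consistency and Asymptotic Normality

For node $j$ of network $l$, define $e_j^{(l)}=d(\hat\Theta_{[j]},\Theta^0_{[j]})$.

**Proposition 3.** *Under Assumptions 1–5 and 7, if $G\ge G_0$, then $\max_{l,j}e^{(l)}_j=O_p(r)$.*

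The quantity $e_j^{(l)}$ dominates the node-wise error of RZXM. Their proposition does not list Assumption 7, but its proof uses it. The next statement is the main theorem.

**Theorem 4 (Strong Consistency of Memberships).** *Under Assumptions 1–7, if $G\ge G_0$, then with probability tending to one every estimated group in every network is contained in a true group.*

**Remark 2.** The convention $r\to0$ does not restrict Theorem 4. If some $G_{l,0}\ge2$, then $c_{\rm gap}\le4mR^2$, and Assumption 6 forces $r\to0$. Otherwise the theorem is trivial. For a bounded parameter space, as in RZXM, Theorem 1 is also trivial along any subsequence on which $r$ stays away from zero.

**Corollary 5.** *Under Assumptions 1–7, let $G=G_0$. With probability tending to one, after permuting labels, $\hat g=g^0$ and $\hat\xi$ equals the least squares estimator computed with the true labels.*

With the true labels, $\Theta_i=J_i\xi$ for a coordinate selection matrix $J_i$. Put $Z_{it}=J_i^\top X_{it}$ and $M=\sum_{i,t}Z_{it}Z_{it}^\top$.

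**Theorem 6.** *In the setting of Corollary 5, suppose that $R'>R$ and $N_l\asymp n\to\infty$ for all $l$. Suppose also that $EM/(n^qT)$ converges to a positive definite matrix $M^0$. Then*
$$
\sqrt{n^qT}\,(\hat\xi-\xi^0)\to_d\mathcal N\big(0,\sigma^2(M^0)^{-1}\big).
$$

The condition $R'>R$ keeps the true parameter away from the boundary. It holds for the unrestricted oracle estimator used by RZXM.

## 5 Concluding Remarks

The proof of Theorem 4 uses only two properties of the fit: its loss is at most $Q(\Theta^0)$, and no change of a single label lowers that loss. The theorem therefore holds for any local solution with these properties. None of the constants depends on the fitted group numbers.

The argument does not average the noise over the cells of a slice, so a smaller separation may suffice when $q\ge2$. It also does not directly cover the model of Zhu et al. (2023), in which relabeling a node changes the regressions of its followers.

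## Appendix A. Proof of Main Theorems

### A.1 Three Basic Bounds

Put $\hat\Sigma_i=T^{-1}\sum_tX_{it}X_{it}^\top$ and $s_i=T^{-1}\sum_tX_{it}\varepsilon_{it}$. Assumption 3 gives $Es_i=0$. Hence Lemma 7 in Appendix B gives
$$
\max_i\big(\|\hat\Sigma_i-\Sigma_i\|+\|s_i\|\big)=O_p(\sqrt r),\qquad\max_i\|\Sigma_i\|\le C.
$$
Set $a=\tau_{\min}/4$ and $\delta=\max_i\|s_i\|^2/a=O_p(r)$. For a suitable constant $b$, with probability tending to one, the eigenvalues of every $\hat\Sigma_i$ lie in $[2a,b-a]$. We work on this event.

By (2), the excess loss of cell $i$ is
$$
\ell_i(\Delta):=T^{-1}\{Q_i(\Theta_i^0+\Delta)-Q_i(\Theta_i^0)\}=\Delta^\top\hat\Sigma_i\Delta-2\Delta^\top s_i.
$$
Since $2|\Delta^\top s_i|\le a\|\Delta\|^2+\delta$, we obtain
$$
a\|\Delta\|^2-\delta\ \le\ \ell_i(\Delta)\ \le\ b\|\Delta\|^2+\delta\qquad\text{for all }i\text{ and all }\Delta\in\mathbb R^m. \tag{A.1}
$$

The next two bounds use Assumption 7 and hold for every $G$. Fix a network $l$, and write $e_j=e_j^{(l)}$ and $\hat d=d(\hat\Theta,\Theta^0)$. The average of the $e_j$ is $\hat d$. Therefore
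$$
\text{every true group contains a node }k\text{ with }e_k\le\hat d/c_\pi. \tag{A.2}
$$

Now suppose that $j$ and $k$ have the same fitted label but different true labels. Then $\hat\Theta_{[j]}=\hat\Theta_{[k]}$ by (1). The tuple $h$ attaining the maximum in Assumption 6 occupies a fraction at least $c_\pi^{q-1}$ of the positions in a slice. Consequently
$$
c_\pi^{q-1}c_{\rm gap}\ \le\ d(\Theta^0_{[j]},\Theta^0_{[k]})\ \le\ 2e_j+2e_k. \tag{A.3}
$$

### A.2 Proof of Theorem 1

Since $G\ge G_0$, the array $\Theta^0$ is a candidate, so $Q(\hat\Theta)\le Q(\Theta^0)$. Averaging the lower bound in (A.1) over all cells gives $a\hat d-\delta\le0$. Thus $\hat d\le\delta/a=O_p(r)$. ∎

### A.3 Proof of Theorem 2

Put $v=Q(\Theta^0)/(NT)$, which tends to $\sigma^2$ in probability. Averaging (A.1) and using $Q(\hat\Theta(G_0))\le Q(\Theta^0)$ gives, whenever $\delta<v$,
$$
\mathrm{QIC}(G)-\mathrm{QIC}(G_0)\ge\log\Big(1+\frac{a\hat d-\delta}{v}\Big)+\kappa\sum_l(G_l-G_{l,0}).
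$$

*Overfitted model.* If $G\ge G_0$ and $G\ne G_0$, the right side is at least $\log(1-\delta/v)+\kappa=\kappa-O_p(r)$.

*Underfitted model.* If $G_l<G_{l,0}$ for some $l$, choose one node as in (A.2) from each true group of network $l$. Two of them share a fitted label, so (A.3) gives $\hat d\ge c_\pi^qc_{\rm gap}/4$. The right side is then at least
$$
\log\Big(1+\frac{ac_\pi^qc_{\rm gap}/4-\delta}{v}\Big)-\frac{q\kappa}{c_\pi},
$$
where we used that each network has at most $1/c_\pi$ true groups. Here $c_{\rm gap}$ is bounded and $\delta+\kappa=o_p(c_{\rm gap})$.

Both lower bounds are free of $G$ and positive with probability tending to one. ∎

### A.4 Proof of Proposition 3

Given a node $j$, choose $k$ in its true group as in (A.2). Give $j$ the fitted label of $k$, and keep all parameters and all other labels unchanged. The resulting candidate $\Theta'$ agrees with $\hat\Theta$ outside slice $j$.

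We have $\Theta'_{[j]}=\hat\Theta_{[k]}$ and $\Theta^0_{[j]}=\Theta^0_{[k]}$, so $d(\Theta'_{[j]},\Theta^0_{[j]})=e_k$. By optimality, the loss of $\hat\Theta$ on slice $j$ is at most that of $\Theta'$. Averaging (A.1) over this slice gives
$$
ae_j-\delta\le be_k+\delta.
$$
Hence $e_j\le a^{-1}(b\hat d/c_\pi+2\delta)$. This bound is the same for all nodes and networks, and it is $O_p(r)$ by Theorem 1. ∎

### A.5 Proof of Theorem 4

If an estimated group meets two true groups, then (A.3) gives
$$
c_\pi^{q-1}c_{\rm gap}\le4\max_{l,j}e_j^{(l)}.
$$
The right side is $O_p(r)$ by Proposition 3, whereas $c_{\rm gap}\gg r$. The probability of this event therefore tends to zero. ∎

### A.6 Proof of Corollary 5

By Theorem 4, with probability tending to one the $G_{l,0}$ true groups receive disjoint nonempty sets of labels. Only $G_{l,0}$ labels are available, so each group receives exactly one. Thus $\hat\xi$ minimizes $Q$ with the true labels. This minimizer is unique, because every $\hat\Sigma_i$ is positive definite and every coordinate of $\xi$ appears in some cell. ∎

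### A.7 Proof of Theorem 6

We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose the summed conditional variances of a martingale difference array converge in probability to a constant, and its summed conditional fourth moments converge in probability to zero. Then its row sums converge in law to the centered normal with that variance.

Write $n_T=n^qT\asymp NT$. Since $\|M-EM\|\le T\sum_i\|\hat\Sigma_i-\Sigma_i\|$, we have $M/n_T\to_pM^0$.

Fix a unit vector $\eta$ and put $w_{it}=\eta^\top Z_{it}/\sqrt{n_T}$. Order the terms $w_{it}\varepsilon_{it}$ first by time and then by cell. At each step, condition on the covariates up to the current time and on all preceding noise variables. By Assumption 3, the terms are martingale differences.

Their conditional variances sum to $\sigma^2\eta^\top M\eta/n_T\to_p\sigma^2\eta^\top M^0\eta$. Their conditional fourth moments sum to at most
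$$
C\sum_i\Big(\sum_tw_{it}^2\Big)^2\le CN\Big(\frac{T\max_i\|\hat\Sigma_i\|}{n_T}\Big)^2=O_p(1/N).
$$
Therefore $n_T^{-1/2}\sum_{i,t}Z_{it}\varepsilon_{it}\to_d\mathcal N(0,\sigma^2M^0)$.

The unrestricted estimator with the true labels is $\xi^0+M^{-1}\sum_{i,t}Z_{it}\varepsilon_{it}$, so it has the stated limit. With probability tending to one it is admissible, because $R'>R$, and it equals $\hat\xi$ by Corollary 5. ∎

## Appendix B. Technical Lemma

**Lemma 7.** *Put $V_{it}=(X_{it}^\top,\varepsilon_{it})^\top$ and $H_i=T^{-1}\sum_tV_{it}V_{it}^\top$. Under Assumptions 1 and 3–5,*
$$
\max_i\|EH_i\|\le C,\qquad\max_i\|H_i-EH_i\|=O_p(\sqrt r).
$$

**Proof.** Let $z=(x,\varepsilon)$, and let $z_t$ be its part at time $t$.

**Step 1. Each series is a bounded linear image of $z$.** Assumption 1 gives $\|h_t\|_\infty\le C\|z_t\|$. Hence, for every value of $z$,
$$
\|y_t\|_\infty\le C\sum_{k=0}^{t-1}\|B^k\|_\infty\|z_{t-k}\|.
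$$
Minkowski's inequality and Assumption 5 then give $(\sum_{t\le T}\|y_t\|_\infty^2)^{1/2}\le C\|z\|$.

Each coordinate of $V_{it}$ is an entry of $z_t$ or a weighted average of entries of $y_{t-1}$. Its path over $t\in[T]$ therefore equals $Az$, for a deterministic matrix $A$ with $T$ rows and $\|A\|\le C$. The same holds for the sum or difference of two such paths.

**Step 2. The norm of such an image is concentrated.** Put $\mu_A=(E\|Az\|^2)^{1/2}$. We claim that
$$
\mu_A^2\le CT,\qquad P\big(\big|\|Az\|-\mu_A\big|>s\big)\le Ce^{-cs^2}\quad(s>0). \tag{B.1}
$$
Let $u$ be $K$-convex concentrated, and let $f$ be convex and $L$-Lipschitz. Integrating the tail bound gives $\operatorname{var}f(u)\le2K^2L^2$. Taking $f$ linear shows that $\|Ezz^\top\|\le2K^2+\sigma^2$ in both cases of Assumption 4. This proves $\mu_A^2\le CT$.

If also $f\ge0$, then $\{Ef(u)^2\}^{1/2}$ is within $\sqrt2KL$ of $Ef(u)$. Thus
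$$
P\big(|f(u)-\{Ef(u)^2\}^{1/2}|>\sqrt2KL+s\big)\le2e^{-s^2/(KL)^2}. \tag{B.2}
$$
In case (a), taking $f(z)=\|Az\|$ proves (B.1).

In case (b), write $Az=A_1x+A_2\varepsilon$ and apply (B.2) conditionally on $\varepsilon$. It concentrates $\|Az\|$ around $(E\|A_1x\|^2+\|A_2\varepsilon\|^2)^{1/2}$. This center differs from $\mu_A$ by at most $\big|\|A_2\varepsilon\|-\sigma\|A_2\|_F\big|$. For independent centered sub-Gaussian variables with variance $\sigma^2$, Rudelson and Vershynin (2013, Theorem 2.1) give
$$
P\big(\big|\|A_2\varepsilon\|-\sigma\|A_2\|_F\big|>s\big)\le2e^{-cs^2/\|A_2\|^2},
$$
where $c$ depends only on $\sigma$ and the sub-Gaussian scale. So (B.1) holds in this case too.

**Step 3. Union bound.** By the identity $4u^\top u'=\|u+u'\|^2-\|u-u'\|^2$, each entry of $4TH_i$ is a difference of two terms $\|Az\|^2$ with $A$ as in Step 1. In particular, $\|EH_i\|\le C$.

At most $2(m+1)^2N$ matrices $A$ occur. Let $D$ be the largest of the corresponding deviations $|\|Az\|-\mu_A|$. By (B.1),
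$$
P(D>s\sqrt{\log N})\le CN^{1-cs^2},
$$
so $D=O_p(\sqrt{\log N})$. Finally,
$$
T^{-1}\max_A\big|\|Az\|^2-\mu_A^2\big|\le T^{-1}D\,(C\sqrt T+D)=O_p(\sqrt r).\qquad∎
$$

## Appendix C. Additional Discussion of the Assumptions

Both examples have $q=1$, standard Gaussian noise, constant separation and $G=G_0$. In each, no estimator recovers the true partition with probability tending to one for all choices of the true labels.

**Example 1 (The printed covariate condition).** Arrange $2T$ nodes in pairs that follow each other. Take two groups of nearly equal size, with
$$
(\lambda,\zeta_1,\zeta_2,\alpha)=(0,1,0,0)\quad\text{or}\quad(0,1,-\tfrac12,\tfrac12).
$$
All nodes except node 1 have independent standard Gaussian covariates. For node 1, take an independent fair sign $\omega$ and independent standard Gaussians $u_1,u_2,\dots$, and set
$$
x_{1t}=(u_t,\ u_{t-\omega}+\varepsilon_{1,t-1})^\top,\qquad u_0=\varepsilon_{10}=0.
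$$

For fixed bounded $\eta$, the Gaussian sequence $(\eta_1u_t+\eta_2u_{t-\omega})_{t\ge2}$ has the same law for both signs. The vector of all $\eta^\top x_{jt}$ and all noise variables is therefore Gaussian with covariance of bounded operator norm, apart from the single sub-Gaussian coordinate $\eta^\top x_{11}$. It is convex concentrated with a bounded constant. So both the printed Assumption 4 of RZXM and their joint assertion hold.

On $\omega=-1$ and for $t\ge2$, each $X_{jt}$ is a fixed invertible image of four independent standard Gaussians plus an independent vector. For node 1, with partner 2, these Gaussians are $\varepsilon_{2,t-1},u_t,u_{t+1},\varepsilon_{1,t-1}$. Thus Assumption 2 holds, and Assumptions 1, 3 and 5–7 are immediate.

On $\omega=1$, however, induction gives $Y_{1t}=u_t+\varepsilon_{1t}$ whichever group contains node 1. The data are then identical under the two labelings. Every estimator fails with probability at least $1/4$ under one of them.

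**Example 2 (The printed stability condition).** Use no covariates, and take $T$ disjoint copies of the following network.

- Nodes 1 and 2 follow each other and have $(\lambda,\alpha)=(-1,1)$.
- There are $T$ relay nodes, which follow node 1 and have $(\lambda,\alpha)=(\sqrt T2^{-T},0)$.
- One terminal node follows all the relays and has $(\lambda,\alpha)=(\pm\frac12,0)$.

Add $T^2$ mutually following pairs from each of the four groups. For large $T$, all groups satisfy $|\lambda+\alpha|\le\frac12$, and Assumptions 1, 3, 4, 6 and 7 hold.

In one copy, put $U=\sum_{s\le T}2^{-s}(\varepsilon_{1s}-\varepsilon_{2s})$. Then $Y_{1t}-2^{t-1}U$ has bounded variance. The path of the terminal node's network lag is therefore $w=Uv+\rho$. Here $v$ is deterministic with $\|v\|^2\asymp T$, the pair $(U,\rho)$ is Gaussian, and $E\|\rho\|^2\le C$. Thus $E\|w\|^2\asymp T$, which together with the node's own noise gives Assumption 2. Every other node follows a single neighbor, and the noise alone gives Assumption 2.

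Conditioning on $|U|\le T^{-1/2}$ shows that $P(\|w\|\le C)\ge cT^{-1/2}$. With probability tending to one, some copy therefore has $\|w\|\le C$.

Choose the terminal signs independently and uniformly. Given all other series, finding the sign in that copy means distinguishing $\mathcal N(w/2,I)$ from $\mathcal N(-w/2,I)$. The error probability is bounded away from zero. Hence every estimator fails with probability bounded away from zero for some fixed choice of signs.
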